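\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{corollary}[propo]{Corollary}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\opnorm}[1]{\|#1\|_{2}}
\newcommand{\nucnorm}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\Lnorm}[1]{\|#1\|_{\mathrm{L}}}
\newcommand{\Lnuc}[1]{\|#1\|_{\textup{L-nuc}}}

\title{Learning from Comparisons: A First Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
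\maketitle

\begin{abstract}
Pairwise comparisons made by many users can be pooled to estimate a low-rank
matrix of preferences. For the MultiNomial Logit (MNL) model with pairs drawn
from a weighted graph, Negahban, Oh, Thekumparampil and Xu bounded the error
of a likelihood estimator with a nuclear norm penalty. We give a short proof
of their theorem, for the same range of regularization parameters and with
smaller constants. The idea is to subtract the nuclear norm of the error from
the centered likelihood before taking the supremum. The mean of this supremum
over the whole parameter set is so small that Markov's inequality completes
the argument. Restricted strong convexity, peeling, localization and
concentration inequalities for suprema are not needed. One further paragraph
removes the upper limit that the original theorem places on the sample size.
\end{abstract}

\section{Introduction}
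\label{sec:intro}

Suppose that $d_1$ users compare pairs taken from a catalog of $d_2$ items.
Each user supplies too few comparisons for her preferences to be estimated in
isolation. If the matrix $\Theta^*$ of utilities is close to having low rank,
however, the users carry information about one another. Negahban, Oh,
Thekumparampil and Xu \cite{NOTX18} quantified this for the MultiNomial Logit
(MNL) model when the pairs are random edges of a weighted graph. Their main
theorem \cite[Theorem 1]{NOTX18} bounds the error of a convex program whose
penalty is a nuclear norm adapted to that graph.

The difficulty in such a theorem is that the estimator depends on the data, so
the likelihood has to be controlled uniformly, with an accuracy proportional
to the distance from $\Theta^*$. The customary solution is to fix that
distance, bound the mean of a supremum over the corresponding ball, and show
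that the supremum concentrates. One then either takes a union bound over many
distances (peeling) or proves that the estimator cannot leave one well-chosen
ball (localization).

\bigskip\noindent
{\bf Contribution.}
We show that a single expectation suffices. Consider
\[
  Z\;=\;\sup_{\Theta}\Big\{\text{centered log-likelihood ratio at }\Theta
  \;-\;\lambda_0\times\text{nuclear distance from $\Theta$ to $\Theta^*$}\Big\},
\]
where $\lambda_0$ is the smallest regularization parameter allowed in
\cite{NOTX18}. Symmetrization and contraction leave the subtracted term alone
and turn the likelihood into an inner product with a random matrix $S$. The
resulting supremum is \emph{exactly zero} unless the spectral norm of $S$
exceeds $\lambda_0$. This event is so rare that we can afford to pay the full
diameter of the parameter set when it occurs. Hence $\E Z$ is polynomially
small in the dimension, and since $Z\ge0$, Markov's inequality controls all
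distances at once.

This proves \cite[Theorem 1]{NOTX18} in full (Theorem \ref{thm:main}). Beyond
elementary facts, the proof quotes only two classical deterministic
inequalities, due to Mirsky and to Golden and Thompson. The same lemmas give
the bound for every sample size (Theorem \ref{thm:alln}), as the experiments
in \cite{NOTX18} suggested. The lower bounds of \cite{NOTX18}, and its results
on higher order comparisons and choices, are not treated here.

\bigskip\noindent
{\bf Notations.}
The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$.
Its spectral, Frobenius, nuclear and entrywise maximum norms are written
$\opnorm{A}$, $\fnorm{A}$, $\nucnorm{A}$ and $\|A\|_\infty$. We put
$\ip{A}{B}=\tr(A^TB)$, $t_+=\max\{t,0\}$ and $[k]=\{1,\dots,k\}$. The $e_j$
are standard basis vectors and $\preceq$ is the semidefinite order.
Throughout, $N=d_1+d_2$, which is $2d$ in the notation of \cite{NOTX18}.

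\subsection{Related Work}

{\bf Restricted strong convexity.}
Nuclear norm penalties were applied to individual preferences in
\cite{LN14,OTX15}. The proof in \cite{NOTX18} follows the analysis of matrix
completion in \cite{NW12}. It establishes curvature of the empirical
likelihood using symmetrization, contraction, the matrix Bernstein inequality,
McDiarmid's inequality and peeling. It then bounds the gradient at $\Theta^*$
on a second event, and splits the error along singular subspaces to show that
it is nearly of low rank. Of the probabilistic steps we keep only
symmetrization, contraction and one matrix estimate. For matrix completion,
\cite{LW24} avoids a similar upper limit on the sample size by changing the
peeling scheme.

\bigskip\noindent
{\bf Lipschitz losses.}
The closest arguments, and the shortest earlier ones we know for bounds of
this type, use curvature of the \emph{expected} loss, as we do. This idea is
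due to work on penalized estimation with a Lipschitz loss
\cite{vdG08,vdG12,EvdG18,ACL19,CLL20}. In particular, an upper bound on $Z$ is
a one-sided analogue of hypothesis (3.1) in \cite{EvdG18}, and our Lemma
\ref{lem:basic} is a variant of the deterministic step there. The difference
lies in how the random part is controlled. Those works apply a deviation
inequality to a supremum over a ball. They follow it with peeling
\cite{vdG12,EvdG18,ACL19}, or with a convexity argument that confines the
estimator to a ball of critical radius \cite{vdG08,CLL20}. The proof of
Theorem \ref{thm:main} omits both stages and puts only Markov's inequality in
their place. We borrow the convexity argument of \cite{vdG08} for the
extension in Theorem \ref{thm:alln} alone.

\bigskip\noindent
{\bf Offsets and matrix inequalities.}
The individual tools below are known. The contraction principle \cite{LT91}
tolerates an additive term inside the supremum, and our proof of this is that
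of Meir and Zhang \cite{MZ03}. Rademacher averages with a quadratic offset
appear in \cite{LRS15}, and with a regularizer as the offset in
\cite[Chapter 6]{Zha23}. A linear process minus a penalty is used for lower
bounds in \cite{Bel18}. Lemma \ref{lem:matrix} follows the method of Ahlswede
and Winter \cite{AW02}. The use of Mirsky's inequality in place of a subspace
decomposition comes from \cite{OMFH11}; see also \cite{Zha26}. Our addition is
the observation that, with a norm above the noise level as the offset, a first
moment bound on the global supremum already gives the fast rate with high
probability.

\section{Model and Approach}
\label{sec:model}

We recall the setting of \cite[Section 3]{NOTX18}.

\subsection{MNL Model under Graph Sampling}

Let $P\in\reals^{d_2\times d_2}$ be symmetric with zero diagonal and
nonnegative entries that sum to one. Its positive entries define a graph on
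the items, whose connected components have indicator vectors $g_1,\dots,g_G$.
Utilities are identifiable only up to a shift within each component, and the
true matrix $\Theta^*$ is assumed to lie in
\[
  \Omega_\alpha=\big\{\Theta\in\reals^{d_1\times d_2}\;:\;
  \|\Theta\|_\infty\le\alpha,\ \ \Theta g_k=0\text{ for all }k\in[G]\big\}.
\]
To generate a sample $(X,y)$, draw a user $j$ uniformly from $[d_1]$ and,
independently, a pair $(k,l)$ with probability $P_{kl}$. Set
$X=e_j(e_k-e_l)^T$. The outcome $y\in\{0,1\}$ records whether $k$ wins, and
\[
  \prob{y=1\mid X}=b'(\ip{\Theta^*}{X}),\qquad\text{where } b(t)=\log(1+e^t).
\]
The function $\psi(t)=b''(t)=e^t/(1+e^t)^2$ is even and decreases on
$[0,\infty)$. We observe $n$ independent samples $(X_i,y_i)$.

\bigskip\noindent
{\bf Graph Laplacian.}
The matrix $L=\operatorname{diag}(P\mathbf{1})-P$ is positive semidefinite,
and $g_1,\dots,g_G$ span its kernel. Let $\sigma_{\min}(L)$ be its least
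positive eigenvalue and $L^{-1/2}$ the pseudo-inverse of $L^{1/2}$. We write
\[
  \Lnorm{\Theta}=\fnorm{\Theta L^{1/2}},\qquad
  \Lnuc{\Theta}=\nucnorm{\Theta L^{1/2}}.
\]

\subsection{Nuclear Norm Regularization}

The normalized log-likelihood is
$\cL(\Theta)=\frac1n\sum_{i=1}^n\big[y_i\ip{\Theta}{X_i}-b(\ip{\Theta}{X_i})\big]$,
and the estimator is
\begin{equation}
  \hTheta\in\arg\min_{\Theta\in\Omega_\alpha}J_\lambda(\Theta),\qquad
  J_\lambda(\Theta)=-\cL(\Theta)+\lambda\Lnuc{\Theta}.
  \label{eq:opt}
\end{equation}

\section{Performance Guarantee}
\label{sec:guarantee}

Let $\sigma=\max\{(d_2-G)/d_1,1\}$ and $m=\min\{d_1,d_2-G\}$, and define
\begin{equation}
  \lambda_0=8\sqrt2\,\max\bigg\{\sqrt{\frac{\sigma\log N}{n}},\;
  \frac{\log N}{n\sqrt{\sigma_{\min}(L)}}\bigg\},\qquad
  \tau_r=\sum_{j=r+1}^{m}\sigma_j(\Theta^*L^{1/2}).
  \label{eq:lambda}
\end{equation}

\begin{theorem}
\label{thm:main}
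Suppose that $n\le 2^6d_1^2\sigma^2\log N$. With probability at least
$1-N^{-3}$, simultaneously for all $\lambda\ge\lambda_0$ and all $r\in[m]$,
every solution of \eqref{eq:opt} satisfies
\begin{equation}
  \frac1{d_1}\Lnorm{\hTheta-\Theta^*}^2\;\le\;
  \frac{\lambda}{\psi(2\alpha)}
  \Big(3\sqrt r\,\Lnorm{\hTheta-\Theta^*}+2\tau_r\Big).
  \label{eq:main}
\end{equation}
\end{theorem}

Appendix \ref{sec:main_proof} contains the proof. In
\cite[Theorem 1]{NOTX18} the range of $\lambda$ and $r$ is the same, and the
right-hand side is the larger quantity
\[
  36\lambda\Big(\alpha+\frac1{\psi(2\alpha)}\Big)
  \Big(\sqrt{2r}\,\Lnorm{\hTheta-\Theta^*}+\tau_r\Big).
\]
The failure probability there is $1/(4d^3)=2N^{-3}$, and
$n\le4(d_1/\sigma_{\min}(L))^{2/3}\log N$ is assumed in addition to our
hypothesis. Thus Theorem \ref{thm:main} contains that result. Our proof uses
nothing about $\hTheta\in\Omega_\alpha$ except
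$J_\lambda(\hTheta)\le J_\lambda(\Theta^*)$, so it also covers minimizers over
a nonconvex subset of $\Omega_\alpha$ that contains $\Theta^*$.

When $\lambda$ is chosen in advance, the remaining condition on $n$ can be
dropped.

\begin{theorem}
\label{thm:alln}
Fix any $n\ge1$ and $\lambda\ge\lambda_0$. With probability at least
$1-N^{-3}$, every solution of \eqref{eq:opt} satisfies \eqref{eq:main} for all
$r\in[m]$.
\end{theorem}

This is proved in Appendix \ref{sec:alln_proof}. Setting $\tau_r=0$ gives the
following rate.

\begin{corollary}[{\bf Exact low-rank matrices}]
If $\Theta^*$ has rank at most $r\in[m]$ and $\lambda=\lambda_0$, then for any
$n\ge1$, with probability at least $1-N^{-3}$,
\[
  \frac{\Lnorm{\hTheta-\Theta^*}}{\sqrt{d_1}}\;\le\;
  \frac{24\sqrt{2r}}{\psi(2\alpha)}
  \max\bigg\{\sqrt{\frac{\sigma d_1\log N}{n}},\;
  \sqrt{\frac{d_1}{\sigma_{\min}(L)}}\,\frac{\log N}{n}\bigg\}.
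\]
\end{corollary}

\section{Conclusion}

The error bound under graph sampling follows from the mean of one nonnegative
random variable. The logistic form of the likelihood enters only through its
Lipschitz constant and the curvature of its expectation. We close with two
limits of the argument.

\bigskip\noindent
{\bf Confidence level.}
Our failure probability is polynomial in the dimension, as in \cite{NOTX18}.
The deviation inequalities used in \cite{ACL19,EvdG18} give exponentially
small failure probabilities for matrix completion, and we do not recover
those.

\bigskip\noindent
{\bf Rankings and choices.}
The contraction step relies on each sample seeing $\Theta$ through one linear
functional. Rankings of several items and choices from larger sets do not have
this form, and would require a further argument.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main_proof}

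Write a sample as $X=e_jv^T$ with $v=e_k-e_l$, and let $W=XL^{-1/2}$. Then
$\E vv^T=2L$, and $v$ lies in the range of $L$ because $k$ and $l$ are in the
same component. Hence, for every $\Delta\in\reals^{d_1\times d_2}$,
\begin{equation}
  \ip{\Delta}{X}=\ip{\Delta L^{1/2}}{W},\qquad
  \E\ip{\Delta}{X}^2=\frac{2}{d_1}\Lnorm{\Delta}^2 .
  \label{eq:design}
\end{equation}
Put $\kappa=\psi(2\alpha)/d_1$, $F(\Theta)=\cL(\Theta)-\cL(\Theta^*)$ and
$K(\Theta)=-\E F(\Theta)$. For a nonrandom set $T$ with
$\Theta^*\in T\subseteq\Omega_\alpha$, define
\[
  Z_T=\sup_{\Theta\in T}\Big\{F(\Theta)+K(\Theta)
      -\lambda_0\Lnuc{\Theta-\Theta^*}\Big\},\qquad
  M_T=\sup_{\Theta\in T}\Lnuc{\Theta-\Theta^*}.
\]
The choice $\Theta=\Theta^*$ shows that $Z_T\ge0$. Finally, let
$S=\frac2n\sum_{i=1}^n\eps_iW_i$, where $W_i=X_iL^{-1/2}$ and the $\eps_i$ are
independent uniform signs, independent of the data.

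We use three lemmas, proved in the subsections below. The first is
deterministic and reduces the error to $Z_T$. The other two bound $\E Z_T$.

\begin{lemma}
\label{lem:basic}
If $\lambda\ge\lambda_0$, $\Theta\in T$ and
$J_\lambda(\Theta)\le J_\lambda(\Theta^*)$, then $x=\Lnorm{\Theta-\Theta^*}$
satisfies $\kappa x^2\le Z_T+2\lambda(\sqrt r\,x+\tau_r)$ for all $r\in[m]$.
\end{lemma}

\begin{lemma}
\label{lem:offset}
$\E Z_T\le M_T\,\E(\opnorm{S}-\lambda_0)_+$.
\end{lemma}

\begin{lemma}
\label{lem:matrix}
$\E(\opnorm{S}-\lambda_0)_+\le\lambda_0N^{-4}$.
\end{lemma}

Take $T=\Omega_\alpha$. For $\Delta=\Theta-\Theta^*$ with $\Theta\in T$ we have
$|\ip{\Delta}{X}|\le4\alpha$, so $\Lnorm{\Delta}^2\le8\alpha^2d_1$ by
\eqref{eq:design}. As $\Lnuc{\Delta}\le\sqrt{d_1}\Lnorm{\Delta}$, this gives
$M_T\le3\alpha d_1$. By Markov's inequality and Lemmas \ref{lem:offset} and
\ref{lem:matrix},
\[
  \prob{Z_T\ge\frac{3\lambda_0^2}{\kappa}}
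  \;\le\;\frac{3\alpha d_1\lambda_0}{N^4}\cdot\frac{\kappa}{3\lambda_0^2}
  \;=\;\frac{\alpha\,\psi(2\alpha)}{\lambda_0N^4}\;\le\;N^{-3}.
\]
In the last step, $\alpha\psi(2\alpha)\le\alpha e^{-2\alpha}\le1$, while the
hypothesis on $n$ and the bound $d_1\sigma\le N$ give
$\lambda_0^2\ge128\sigma(\log N)/n\ge2/(d_1^2\sigma)\ge N^{-2}$.

Now suppose that $Z_T<3\lambda_0^2/\kappa$, an event that involves neither
$\lambda$ nor $r$, and let $x=\Lnorm{\hTheta-\Theta^*}$. The claim
\eqref{eq:main} reads
\[
  \kappa x^2\le\lambda(3\sqrt r\,x+2\tau_r).
\]
It is immediate if $\kappa x\le3\lambda$. Otherwise
$Z_T<3\lambda^2/\kappa<\lambda x$, and it follows from Lemma \ref{lem:basic}.
\qed

\subsection{Proof of Lemma \ref{lem:basic}}

Both $t=\ip{\Theta}{X}$ and $t^*=\ip{\Theta^*}{X}$ lie in
$[-2\alpha,2\alpha]$, where $b''\ge\psi(2\alpha)$. Since
$\E[y\mid X]=b'(t^*)$, Taylor's theorem and \eqref{eq:design} give
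\[
  K(\Theta)=\E\big[b(t)-b(t^*)-b'(t^*)(t-t^*)\big]
  \ge\frac{\psi(2\alpha)}2\,\E(t-t^*)^2=\kappa x^2.
\]
Let $A=(\Theta-\Theta^*)L^{1/2}$ and $B=\Theta^*L^{1/2}$. The hypothesis on
$J_\lambda$ says that $-F(\Theta)\le\lambda(\nucnorm{B}-\nucnorm{A+B})$. By
the definition of $Z_T$,
\[
  K(\Theta)\le Z_T+\lambda_0\nucnorm{A}-F(\Theta)
  \le Z_T+\lambda\big(\nucnorm{A}+\nucnorm{B}-\nucnorm{A+B}\big).
\]
Mirsky's inequality (\cite{Mir60}; see also \cite[Lemma 1]{OMFH11}) states
that $\nucnorm{A+B}\ge\sum_j|\sigma_j(A)-\sigma_j(B)|$ for any two matrices of
the same size. The last bracket is therefore at most
\[
  2\sum_j\min\{\sigma_j(A),\sigma_j(B)\}
  \le2\sum_{j\le r}\sigma_j(A)+2\sum_{j>r}\sigma_j(B)
  \le2\sqrt r\,x+2\tau_r,
\]
by the Cauchy--Schwarz inequality and $\operatorname{rank}(B)\le m$. \qed

\subsection{Proof of Lemma \ref{lem:offset}}

Let $h(\Theta)=\lambda_0\Lnuc{\Theta-\Theta^*}$. Write $F=\frac1n\sum_if_i$,
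where $f_i$ is the log-likelihood ratio of the $i$-th sample, and let $f_i'$
be independent copies. All suprema are over $T$. By Jensen's inequality and
the symmetry of $f_i-f_i'$,
\begin{equation}
  \E Z_T\le\E\sup\Big\{\frac1n\sum_i\eps_i(f_i-f_i')-h\Big\}
  \le\E\sup\Big\{\frac2n\sum_i\eps_if_i-h\Big\}.
  \label{eq:sym}
\end{equation}
The second step holds because the middle function is the average of
$\frac2n\sum_i\eps_if_i-h$ and $-\frac2n\sum_i\eps_if_i'-h$, which have the
same law.

We now replace each $f_i$ in turn by
$\ell_i(\Theta)=\ip{\Theta-\Theta^*}{X_i}$. Condition on everything but
$\eps_i$, and collect all other terms, including $-h$, in a function $u$.
Averaging over the two values of $\eps_i$ gives
\[
  \E_{\eps_i}\sup\Big\{u+\frac2n\eps_if_i\Big\}
  =\sup_{\Theta,\Theta'}\Big\{\frac{u(\Theta)+u(\Theta')}{2}
   +\frac{|f_i(\Theta)-f_i(\Theta')|}{n}\Big\},
\]
where the absolute value may be inserted because $\Theta$ and $\Theta'$ can be
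exchanged. The same identity holds for $\ell_i$. The map $t\mapsto y_it-b(t)$
is $1$-Lipschitz, so
$|f_i(\Theta)-f_i(\Theta')|\le|\ell_i(\Theta)-\ell_i(\Theta')|$, and the
replacement cannot decrease the right-hand side of \eqref{eq:sym}. After $n$
replacements, \eqref{eq:design} yields, with $A=(\Theta-\Theta^*)L^{1/2}$,
\[
  \E Z_T\le\E\sup\big\{\ip{A}{S}-\lambda_0\nucnorm{A}\big\}
  \le M_T\,\E(\opnorm{S}-\lambda_0)_+,
\]
since $\ip{A}{S}\le\nucnorm{A}\opnorm{S}$. \qed

\subsection{Proof of Lemma \ref{lem:matrix}}

Let $\Pi$ be the orthogonal projection onto the range of $L$, so that
$\tr\Pi=d_2-G$. From $v^Tv=2$, $\E vv^T=2L$ and the independence of $j$ and
$v$,
\[
  \opnorm{W}^2\le\frac{2}{\sigma_{\min}(L)},\qquad
  \E W^TW=2\Pi\preceq2\sigma\id,\qquad
  \E WW^T=\frac{2(d_2-G)}{d_1}\id\preceq2\sigma\id .
\]
Set $\theta=8(\log N)/\lambda_0$. By \eqref{eq:lambda},
$\theta^2\le n^2\sigma_{\min}(L)/2$ and $\theta^2\le n(\log N)/(2\sigma)$.
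Hence the symmetric $N\times N$ matrices
\[
  H_i=\frac{2\theta}{n}\begin{pmatrix}0&W_i\\W_i^T&0\end{pmatrix}
  \quad\text{satisfy}\quad
  \opnorm{H_i}\le2,\qquad \E H_i^2\preceq\frac{4\log N}{n}\,\id .
\]
For $|t|\le2$ we have $\cosh t\le1+\frac34t^2$, because $(\cosh t-1)/t^2$
increases with $|t|$ and $\cosh2<4$. Therefore
\[
  \E e^{\eps_iH_i}=\E\cosh H_i\preceq\Big(1+\frac{3\log N}{n}\Big)\id .
\]
The largest eigenvalue of $\sum_i\eps_iH_i$ is $\theta\opnorm{S}$. The
Golden--Thompson inequality \cite{Gol65,Tho65} states that
$\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric $U$ and $V$. Using it to remove the
independent summands one at a time, we get
\[
  \E e^{\theta\opnorm{S}}\le\E\tr\exp\Big(\sum_{i=1}^n\eps_iH_i\Big)
  \le N\Big(1+\frac{3\log N}{n}\Big)^n\le N^4 .
\]
Finally, $t_+\le e^{\theta t}/\theta$, $e^{-\theta\lambda_0}=N^{-8}$ and
$1/\theta\le\lambda_0$. Together these give
$\E(\opnorm{S}-\lambda_0)_+\le\lambda_0N^{-4}$. \qed

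\section{Proof of Theorem \ref{thm:alln}}
\label{sec:alln_proof}

The three lemmas place no restriction on $n$. For $r\in[m]$, let $D_r$ be the
positive root of $\kappa x^2=\lambda(3\sqrt r\,x+2\tau_r)$. Fix an $r$ that
minimizes $D_r$ and write $D=D_r$. Then \eqref{eq:main} holds for every index
in $[m]$ exactly when $\Lnorm{\hTheta-\Theta^*}\le D$. Take
$T=\{\Theta\in\Omega_\alpha:\Lnorm{\Theta-\Theta^*}\le D\}$, so that
$M_T\le\sqrt{d_1}D$.

Suppose that some solution $\hTheta$ lies outside $T$. Since $\Omega_\alpha$
and $J_\lambda$ are convex, the segment from $\Theta^*$ to $\hTheta$ contains
a point $\Theta\in T$ with $\Lnorm{\Theta-\Theta^*}=D$ and
$J_\lambda(\Theta)\le J_\lambda(\Theta^*)$. Lemma \ref{lem:basic} then gives
\[
  Z_T\ge\kappa D^2-2\lambda(\sqrt r\,D+\tau_r)=\lambda\sqrt r\,D\ge\lambda_0D.
\]
By Markov's inequality and Lemmas \ref{lem:offset} and \ref{lem:matrix}, this
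has probability at most $\sqrt{d_1}\,N^{-4}\le N^{-3}$. \qed

\end{document}
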